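# The Exact Price of Decentralised Execution for Independent Agents under a Malfunction Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the optimal fault tolerance of a multi-agent team survives decentralised execution. The setting is the budgeted fault-switching game of Mguni et al., in which a Switcher may override an agent's action at most $n$ times. We take the case best suited to value decomposition: dynamics are independent, losses are nonnegative and additive, and each agent observes its own state and malfunctions. For agents that randomise privately, the worst ratio between the optimal decentralised and centralised losses, over all team sizes and horizons, is exactly

$$\rho_n=n^{n/(n-1)},\qquad \rho_1=e .$$

This guarantee is achieved by solving a separate game for each agent, with one common switching cost. For deterministic dynamics the exact ratio is $n+1$. When malfunctions occur one at a time, a ratio arbitrarily close to $n$ persists even with public malfunctions, a shared random seed, and any fixed number of broadcast bits per step.

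## 1. Introduction

Cooperative multi-agent reinforcement learning (MARL) usually trains with global information and executes with local information. If agents have independent dynamics and additive rewards, local execution costs nothing. The optimal action-value function is then a sum of local terms, as value decomposition assumes (Sunehag et al., 2017).

Mguni et al. (2025) propose MARTA, which adds fault tolerance to such learners. A Switcher decides when an agent malfunctions and which one, and an Adversary chooses the faulty action. Either each malfunction costs the Switcher $c$, or, in MARTA-B, there is a budget of $n$ malfunctions. Their analysis concerns a Bellman operator on the joint state, while their agents execute on local observations.

We ask how far a guarantee for the joint-state game can be extended to local execution. Even agents that never interact share the Switcher's budget, so a malfunction of one agent changes which risks the others can afford. We determine the worst-case cost of this coupling exactly. The lower bounds concern the policies themselves, so they apply to every training method and mixing architecture.

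**Contributions.** All results are for independent agents with additive nonnegative losses who observe their own states and malfunctions.

**1.** We construct teams in which every privately randomising local policy loses at least $\rho_n-\varepsilon$, while a centralised policy loses at most $1$ (Theorem 3.1). The team size and horizon grow as $\varepsilon\to0$.

**2.** We prove that no team has a larger ratio (Theorem 3.2). The proof gives a rule for converting the budget $n$ into a switching cost $c$.

**3.** We show that the exact ratio for deterministic dynamics is $n+1$ (Proposition 3.3).

**4.** Under MARTA's rule of one malfunction per step, we show that public malfunctions, shared randomness and bounded broadcasts together cannot bring the worst ratio below $n$ (Theorem 4.1).

## 2. The Fault-Switching Framework

An *independent team* has $N$ agents and a finite horizon $H$. Agent $i$ has finite state and action sets, an initial state $s_1^i$, transition kernels $P_t^i$, and losses $\ell_t^i(s^i,a^i)\ge0$. Given the executed actions, the agents' transitions are independent. The team's loss is the sum over agents and steps.

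**Switching Control Mechanism.** The Switcher begins the episode with budget $n\ge1$, and we merge the Adversary into it. At each step the team proposes a joint action. The Switcher knows the team's policy and sees the history and the proposal. It may spend one unit of budget to replace one agent's action by any action of that agent. Losses and transitions depend on the executed actions.

Let $J(\pi)$ be the supremum of the expected team loss under policy $\pi$, over all Switcher strategies.

**Policies.** A *centralised* policy sees the whole history. Under a *local* policy, each agent sees the time, its own states and actions, and whether it has been overridden at each past step. It may use unlimited memory and private randomness. Define

$$C=\inf_{\pi\text{ centralised}}J(\pi),\qquad D=\inf_{\pi\text{ local}}J(\pi).$$

The centralised game is finite and has perfect information. Hence $C=V_1(s_1,n)$, where $V_{H+1}=0$ and

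$$
\begin{aligned}
G_t(s,a,y)&=\sum_i\ell^i_t(s^i,a^i)+\mathbb E\big[V_{t+1}(s',y)\mid s,a\big],\\
V_t(s,y)&=\min_a\max\Big\{G_t(s,a,y),\ \max_{i,f}G_t\big(s,(f,a^{-i}),y-1\big)\Big\}.
\end{aligned}\tag{1}
$$

Here $y$ is the remaining budget, and the second entry is omitted when $y=0$.

**Rewards and Discounting.** For a team specified by rewards, let $\ell^i_t=v^i_t-q^i_t$, where $v^i,q^i$ are the agent's optimal fault-free value and action-value functions. By telescoping, $J(\pi)$ is the optimal fault-free return minus the worst-case return of $\pi$. Our ratios therefore compare the return lost to malfunctions and to precautions against them.

The upper bounds extend to infinite discounted horizons by truncation. The examples extend by putting time in the state, dividing the loss at step $t$ by $\gamma^{t-1}$, and ending in an absorbing state.

## 3. Analysis of Decentralised Execution

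Complete proofs are in the Supplementary Material. They do not rely on the theorems of Mguni et al. For scale, $\rho_2=4$, $\rho_3=3\sqrt3$, and $\rho_n=n+\ln n+o(1)$.

**Theorem 3.1.** *For every $n\ge1$ and $\varepsilon>0$, there is an independent team with $C\le1$ and $D\ge\rho_n-\varepsilon$. Its optimal fault-free loss is zero.*

*Proof sketch.* Each agent holds a small debt. It can make fair bets with the debt, or cancel it by exposing itself to a damaging malfunction. The centralised team bets until the Switcher's value of waiting equals the damage from the cheapest remaining exposure. That exposure then costs the team nothing extra. Local agents cannot time their exposures by one another's bets.

For the matching upper bound, let agent $i$ play alone against a Switcher who has budget $y$ and also pays $c\ge0$ per malfunction. Set $U^i_{H+1}=0$ and

$$
\begin{aligned}
Q^i_t(s,a,y;c)&=\ell^i_t(s,a)+\mathbb E\big[U^i_{t+1}(s',y;c)\mid s,a\big],\\
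U^i_t(s,y;c)&=\max\Big\{\min_aQ^i_t(s,a,y;c),\ \max_fQ^i_t(s,f,y-1;c)-c\Big\}.
\end{aligned}\tag{2}
$$

We call the second entry the *fault branch*; it is omitted when $y=0$. In the local policy $\pi^c$, agent $i$ proposes a minimiser of $Q^i_t(s^i,\cdot,y;c)$, where $y$ is $n$ minus its own number of malfunctions so far. Put

$$\Lambda(c)=\sum_iU^i_1(s^i_1,n;c).$$

**Theorem 3.2.** *For any independent team, let $c^*$ minimise $nc+\Lambda(c)$ over $c\ge0$. Then*

$$D\le J(\pi^{c^*})\le nc^*+\Lambda(c^*)\le\rho_n\,C .$$

*Proof sketch.* We represent each agent's value, as a function of $c$, by a nonnegative random variable. Backward induction shows that $C$ is at least the expected smallest positive value among these independent variables. A Poisson construction bounds that expectation below by an integral, which gives $\rho_n$.

Evaluating $\Lambda(c)$ takes $N$ single-agent dynamic programs. Thus a search over one scalar achieves the best ratio that any method can guarantee for local policies.

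**Proposition 3.3.** *If all transitions are deterministic, then $D\le(n+1)C$. Conversely, for every $\varepsilon>0$ there is a deterministic team with $n+1$ agents, binary actions and horizon $(n+1)(3n+1)$ for which $C\le1$ and $D\ge n+1-\varepsilon$. This lower bound also holds if the agents share a random seed hidden from the Switcher.*

## 4. Execution with a Public Malfunction Budget

MARTA-B appends the remaining budget to the state. The examples above exploit the agents' ignorance of this number, so one might hope that revealing it removes the gap.

Call a policy *$B$-assisted* if each agent receives the following in addition to its local information:

- a shared random seed hidden from the Switcher;
- a report of every past malfunction, and hence the remaining budget;
- at every step, a $B$-bit broadcast from a coordinator who sees the seed and the whole history.

**Theorem 4.1.** *For all integers $n\ge1$, $B\ge0$ and every $\varepsilon>0$, there is an independent team of $n$ agents with $C\le1+\varepsilon$ in which every $B$-assisted policy has $J(\pi)\ge n-\varepsilon$.*

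This example uses the rule that only one agent can malfunction per step. A centralised team makes all its agents vulnerable at the same moment, but finding a moment available to all of them requires too much communication. The state spaces, action spaces and horizon grow with $n$, $B$ and $1/\varepsilon$.

Together with Theorem 3.2, this places the worst ratio for $B$-assisted policies in $[n,\rho_n]$ for every fixed $B$.

## 5. Related Work

**Budgeted faults.** Our game follows the action-override protocol of Mguni et al. (2025), with the budget counted per episode. Backward induction over a remaining adversarial budget, as in (1), appears in Mannor, Mebel and Xu (2012). Sun and Wang (2026) study a centralised team whose proposed actions are overwritten by a hidden coalition. These works do not bound the loss from local execution.

**Robust value factorisation.** Qu et al. (2026) show that making each agent robust separately can misalign local and joint greedy actions. They give a sufficient condition for alignment under rectangular uncertainty, using the team's worst-case model. Bhustali et al. (2026) study the price of decentralisation in the management of engineering systems. We know of no earlier tight ratio for independent agents sharing a budget of arbitrary action overrides.

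**Teams against an adversary.** The lack of correlated randomisation is a known source of loss (von Stengel and Koller, 1997; Brice et al., 2026). Proposition 3.3 and Theorem 4.1 hold even with shared randomness. The example for Theorem 4.1 adapts the contrast between fixed and coordinated assignments in universal stochastic set cover (Grandoni et al., 2008).

**Prices and stopping.** Decoupling a shared constraint by a price is classical (Whittle, 1988; Adelman and Mersereau, 2008). The expression $nc+\Lambda(c)$ is the threshold-plus-surplus bound of prophet inequalities (Samuel-Cahn, 1984). For one selection from independent, uncontrolled values, it exceeds the optimal stopping value by at most a factor of $2$. Our results show that the sharp factor becomes $e$ in the fault-switching game, where a centralised opponent steers the processes. The betting policy in Theorem 3.1 borrows the idea of bold play from Dubins and Savage (1965).

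## Conclusion

For independent agents with private randomness, the centralised minimax loss can be matched by local policies up to the factor $n^{n/(n-1)}$, and no smaller factor holds in general. With a hidden shared seed, the worst ratio lies in $[n+1,\rho_n]$, and with bounded assistance it lies in $[n,\rho_n]$. Both are asymptotic to $n$, but we have not determined their exact values.

## Broader Impact

A robustness guarantee computed from the joint state may not apply to agents deployed on local observations. Our examples are worst cases with widely separated loss scales, and they do not estimate the gap on standard benchmarks.

---

# Supplementary Material

## A. Notation & Preliminaries

### A.1 The integral behind $\rho_n$

For $0<l<b$ and an integer $K\ge1$, define

$$c_k=l(b/l)^{k/K}\quad(0\le k\le K),\qquad \nu=n\big(1-(l/b)^{1/K}\big).$$

Then $\nu c_k=n(c_k-c_{k-1})$ for $k\ge1$. Put

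$$I_K(l,b)=\sum_{k=1}^Kc_k(1-e^{-\nu})e^{-(k-1)\nu}.$$

We have $\nu=n\ln(b/l)/K+O(K^{-2})$. So the $k$-th term equals $n(c_k-c_{k-1})(l/c_{k-1})^n(1+O(1/K))$, uniformly in $k$. Therefore

$$\lim_{K\to\infty}I_K(l,b)=I(l,b):=\int_l^bn(l/z)^n\,dz,\qquad I(l,\,l\rho_n/n)=l.\tag{3}$$

For the last identity, the integral is $\frac{nl}{n-1}\big(1-(l/b)^{n-1}\big)$ when $n\ge2$, and $l\ln(b/l)$ when $n=1$.

### A.2 Components of the examples

Each component below uses only one agent's state and executed actions. Outside the components and payments described, actions have no effect and losses are zero.

- A **protected choice** from a finite set takes $2n+1$ steps. Each executed action is a vote, recorded in the state. An available option with at least $n+1$ votes is selected; if there is none, a fixed available option is selected. An agent who always proposes the same available option obtains it, whatever the Switcher does.
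- An **exposure at level $z$** takes one step. Executing action $1$ costs $z$, and other actions cost nothing.
- A **waiver** takes $n$ steps. It costs a large amount $L$ if action $1$ is executed in all of them, and nothing otherwise.

Our centralised policies always propose action $0$ during exposures and waivers. One malfunction can then force the loss of an exposure. Forcing the loss of a waiver requires the entire initial budget.

## B. Proof of Technical Results

### B.1 Proof of Theorem 3.1

**The team.** Fix $1<b<\rho_n/n$. By (3), we can choose $K$ with $I_K(1,b)<1$. Use the grid of A.1 with $l=1$, and put $c_{-1}=0$. Let $M\ge4n^2$ be a large integer.

There are $K+1$ groups of $M$ agents, indexed by $k=0,\dots,K$. An agent in group $k$ has *level* $c_k$ and initial *debt* $n(c_k-c_{k-1})/M$. Number the agents $1,\dots,N$ in nondecreasing order of level. Write $z_j$ for the level and $d_j$ for the initial debt of agent $j$. The ratio $p_j=d_j/z_j$ is $n/M$ in group $0$ and $\nu/M$ in the other groups, so $0<p_j<1$.

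For $i\le j$, define functions of $g$ by

$$\Psi(j,j,g)=g,\qquad \Psi(i,j,g)=p_iz_i+(1-p_i)\Psi(i+1,j,g)\quad(i<j).$$

They are affine and strictly increasing. For $i<j$, let $g_{ij}$ solve $\Psi(i,j,g_{ij})=z_i$. The recursion gives

$$\Psi(i,j,0)=\Psi(i,j-1,d_{j-1}),\qquad \Psi(i+1,j,g_{ij})=z_i.\tag{4}$$

Let $\Gamma$ be the finite set of those $g_{ij}$ that are positive. Let $\bar g$ be the largest element of $\Gamma\cup\{d_1,\dots,d_N\}$.

The episode has $N-1$ rounds, each with two phases.

1. Each agent makes a protected choice to pass or to bet. An agent with debt $g>0$ may bet on any target $g'\in\Gamma$ with $g'\ge g$. Its debt becomes $g'$ with probability $g/g'$, and $0$ otherwise.
2. Each agent that has never bet or been exposed makes a protected choice to pass or to accept an exposure at its own level. Accepting cancels its debt. The exposures take place in the next $N$ steps, of which step $j$ is reserved for agent $j$.

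After the last round comes a settlement. Each agent makes a protected choice between paying its debt as a loss and taking a waiver.

This is a finite independent team. Without malfunctions, passing and then taking waivers gives zero loss.

**The centralised loss is at most $1$.** Unrolling the recursion gives

$$\Psi_0:=\Psi(1,N,d_N)=\sum_jz_jp_j\prod_{i<j}(1-p_i).$$

Separating group $0$ shows that $\Psi_0$ is a convex combination of $1$ and

$$\sum_{k=1}^Kc_k\big(1-(1-\nu/M)^M\big)(1-\nu/M)^{M(k-1)}.$$

This sum tends to $I_K(1,b)<1$ as $M\to\infty$. Hence $\Psi_0\le1=z_1$ for all large $M$.

The policy maintains a triple $(i,j,g)$, initially $(1,N,d_N)$, with four properties:

- agents outside $\{i,\dots,j\}$ have no debt;
- agents $i,\dots,j-1$ have only passed so far;
- agent $j$ has debt $g>0$;
- $\Psi(i,j,g)\le z_i$.

Suppose that no malfunction has occurred when a round begins. The last property gives $g\le g_{ij}$, so agent $j$ may bet on $g_{ij}$, and it does so.

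- If its debt becomes $0$, nobody accepts an exposure. The new triple is $(i,j-1,d_{j-1})$.
- If its debt becomes $g_{ij}$, agent $i$ accepts an exposure. The new triple is $(i+1,j,g_{ij})$.

All other choices are passes. The round is completed in this way even if a malfunction occurs during it.

Let $\Psi_r$ be the value of $\Psi$ at the triple after round $r$. By (4), it equals $\Psi(i,j,0)\le z_i$ in the first case, and $\Psi(i,j,g_{ij})=z_i\le z_{i+1}$ in the second. So the four properties are preserved. The bet is fair and $\Psi(i,j,\cdot)$ is affine, so $\Psi_r$ has conditional mean $\Psi_{r-1}$. Moreover, any exposure in round $r$ has level exactly $\Psi_r$.

If a malfunction occurs in some round, every agent passes in all later rounds and takes a waiver at the settlement. These waivers cost nothing, since fewer than $n$ malfunctions remain.

If no malfunction occurs in any round, every agent pays. Each round reduces $j-i$ by one, so $i=j$ at the settlement, and the total payment is $g=\Psi_{N-1}$.

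Let $\tau$ be the first round containing a malfunction, or $N-1$ if there is none. In every case the total loss is at most $\Psi_\tau$. For any Switcher strategy, $\tau$ is a bounded stopping time, so $\mathbb E\Psi_\tau=\Psi_0\le1$. Thus $C\le1$.

**Every local policy loses almost $nb$.** Fix a local policy $\pi$. Give each agent its own independent random source for its policy and transitions. Under any Switcher strategy, an agent then follows its fault-free trajectory until it is first overridden. The fault-free trajectories are independent.

In the fault-free run, let $e_j$ be the probability that agent $j$ accepts an exposure. Let $\delta$ be the probability that some agent takes a waiver. The Switcher can wait until the settlement and spend its whole budget on a waiver, if there is one. Therefore

$$J(\pi)\ge L\delta.\tag{5}$$

Let $k$ be the highest group in which $\sum_je_j\ge\sqrt M$, with $k=-1$ if there is none. Consider a second Switcher strategy, which forces the loss at the first $n$ exposures in group $k$ and does nothing else.

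Suppose $k\ge0$. Each agent accepts at most one exposure, and does so before being overridden. The number of exposures in group $k$ is thus a sum of independent indicators with mean at least $\sqrt M\ge2n$. By Chebyshev's inequality, it is less than $n$ with probability at most $4/\sqrt M$. So group $k$ has expected loss at least

$$nc_k(1-4/\sqrt M).$$

For $k=-1$ this expression is zero.

Agents in groups above $k$ are never overridden. Bets are fair and an exposure cancels exactly $d_j$, so such an agent has expected final debt $d_j(1-e_j)$. These groups have total initial debt $n(b-c_k)$, and in each of them the average of $e_j$ is below $1/\sqrt M$. Waivers remove at most $N\bar g\delta$ in expectation. Their expected payment is therefore at least

$$n(b-c_k)(1-1/\sqrt M)-N\bar g\delta.$$

Adding the two contributions and using (5),

$$J(\pi)\ge\frac{nb\,(1-4/\sqrt M)}{1+N\bar g/L}.$$

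Choose $b$ close to $\rho_n/n$, then $K$ as above, then $M$ large, and finally $L$ large. The right side then exceeds $\rho_n-\varepsilon$, uniformly in $\pi$. ∎

### B.2 Proof of Theorem 3.2

By induction in (2), each $U^i_t$ is nonnegative, continuous and nonincreasing in $c$. In particular, $c^*$ exists.

**Lemma B.1.** *For every $c\ge0$, $J(\pi^c)\le nc+\Lambda(c)$.*

*Proof.* For agent $i$, take its accumulated loss, subtract $c$ times its number of malfunctions, and add its current value $U^i_t$. By (2), this process is a supermartingale under $\pi^c$ against any Switcher. Sum over agents, and use that there are at most $n$ malfunctions in total. ∎

**Lemma B.2.** *For all $i,t,s,y$ and $c\ge0$, we have $V_t(s,y)\ge U^i_t(s^i,y;c)$. If $y\ge1$ and the fault branch attains $U^i_t(s^i,y;c)$, then*

$$V_t(s,y)\ge U^i_t(s^i,y;c)+c.$$

*Proof.* Use backward induction. The first claim at time $t+1$ and nonnegativity of losses give $G_t(s,a,y)\ge Q^i_t(s^i,a^i,y;c)$ for all $a,y$. By (1), $V_t(s,y)$ is at least $\min_aQ^i_t(s^i,a,y;c)$. For $y\ge1$ it is also at least $\max_fQ^i_t(s^i,f,y-1;c)$. Both claims follow. ∎

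For nonnegative numbers $z_1,\dots,z_N$, let $\operatorname{low}(z_1,\dots,z_N)$ be the smallest positive entry, or $0$ if there is none. The random variables $Z$, $Z_i$ and $W$ below are nonnegative and finitely supported.

**Definition B.3.** Let $x:[0,\infty)\to[0,\infty)$ be nonincreasing. A random variable $Z$ is *$x$-admissible* if at least one of the following holds:

(i) $\mathbb E[Z\,\mathbf 1\{Z\ge c\}]\le x(c)$ for every $c>0$;

(ii) $Z$ is a positive constant no larger than $x(0)$.

The next lemma carries admissible variables through a random transition.

**Lemma B.4.** *Let $x$ be drawn at random from a finite set of nonnegative nonincreasing functions. Suppose that $\mathbb E\,x(c)\ge\mathbb E[Z\mathbf 1\{Z\ge c\}]$ at every positive atom $c$ of $Z$. Given $W$, put $\psi(z)=\mathbb E\operatorname{low}(z,W)$. Then each realisation of $x$ can be assigned an $x$-admissible $Z^x$ such that*

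$$\mathbb E_x\,\mathbb E\,\psi(Z^x)\ge\mathbb E\,\psi(Z).$$

*Proof.* For $z>0$, separating the cases $W=0$ and $W>0$ gives

$$\psi(z)-\psi(0)=z\,w(z),\qquad w(z)=\Pr(W=0)-\mathbb E(W/z-1)^+.$$

The function $w$ is nondecreasing in $z$ and concave as a function of $1/z$.

Let $u_1<\dots<u_r$ be the positive atoms of $Z$ at which $w>0$. If there are none, take $Z^x=0$. Otherwise they are the largest atoms of $Z$. Write $w_k=w(u_k)$ and $w_0=0$. Define $m_k=x(u_k)-x(u_{k+1})\ge0$ for $k<r$, and $m_r=x(u_r)$. Summation by parts gives

$$
\begin{aligned}
\mathbb E\psi(Z)-\psi(0)
&\le\sum_k(w_k-w_{k-1})\,\mathbb E[Z\mathbf 1\{Z\ge u_k\}]\\
&\le\mathbb E_x\sum_k(w_k-w_{k-1})\,x(u_k)
=\mathbb E_x\sum_km_kw_k.
\end{aligned}
$$

It suffices to find, for each $x$, an admissible $Z^x$ with $\mathbb E\psi(Z^x)-\psi(0)\ge\sum_km_kw_k$. Put $\bar p=\sum_km_k/u_k$.

If $\bar p\le1$, let $Z^x=u_k$ with probability $m_k/u_k$, and let $Z^x=0$ otherwise. The required inequality holds with equality. To check (i), take $0<c\le u_r$ and let $u_k$ be the first of these atoms that is at least $c$. Then $\mathbb E[Z^x\mathbf 1\{Z^x\ge c\}]=x(u_k)\le x(c)$. For $c>u_r$ the expectation is zero.

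If $\bar p>1$, let $Z^x$ be the constant $\mu=\sum_km_k=x(u_1)$. It satisfies (ii). Monotonicity of $w$, followed by Jensen's inequality in $1/z$ with weights $m_k/\mu$, gives

$$\mu\,w(\mu)\ge\mu\,w(\mu/\bar p)\ge\sum_km_kw_k.\qquad∎$$

**Lemma B.5.** *Fix $t$, a joint state $s$, and numbers $h_1,\dots,h_N\ge0$. Let $x_i(c)=h_i+U^i_t(s^i,n;c)$. If $Z_1,\dots,Z_N$ are independent and each $Z_i$ is $x_i$-admissible, then*

$$\mathbb E\operatorname{low}(Z_1,\dots,Z_N)\le R:=\sum_ih_i+V_t(s,n).$$

*Proof.* We use backward induction on $t$. For $t=H+1$, we have $\operatorname{low}(Z)\le\sum_iZ_i$ and $\mathbb EZ_i\le h_i$.

Let $t\le H$, and suppose that the claim fails for some $s$ and $h$. Among the violating families $(Z_i)$, choose one with the fewest positive atoms in total. No $Z_i$ satisfies (ii), since Lemma B.2 would then give $\operatorname{low}(Z)\le x_i(0)\le R$. So they all satisfy (i).

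*Step 1: the fault branch is not optimal at any atom.* Fix $i$ and a positive atom $c$ of $Z_i$. Put $\psi(z)=\mathbb E\operatorname{low}(z,Z_{-i})$, so that $\psi(z)\le z$ for $z>0$.

If $c\le\psi(0)$, moving the atom $c$ to $0$ preserves (i) and does not decrease $\mathbb E\operatorname{low}(Z)$. This contradicts minimality. Hence $\psi(0)<c$, and

$$R<\mathbb E\psi(Z_i)\le c+\mathbb E[Z_i\mathbf 1\{Z_i\ge c\}]\le c+h_i+U^i_t(s^i,n;c).$$

By Lemma B.2, the fault branch cannot attain $U^i_t(s^i,n;c)$. Thus

$$U^i_t(s^i,n;c)=\min_aQ^i_t(s^i,a,n;c)\quad\text{at every positive atom }c\text{ of }Z_i.\tag{6}$$

*Step 2: advance one step without a malfunction.* Let $a$ attain the minimum defining $V_t(s,n)$, and draw $s'$ by executing $a$. Put

$$h_i'=h_i+\ell^i_t(s^i,a^i),\qquad x_i'(c)=h_i'+U^i_{t+1}(s'^i,n;c).$$

The random functions $x_1',\dots,x_N'$ are independent. By (6), at every positive atom $c$ of $Z_i$,

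$$\mathbb E\,x_i'(c)\ge x_i(c)\ge\mathbb E[Z_i\mathbf 1\{Z_i\ge c\}].$$

Reveal $s'^1,\dots,s'^N$ in order. At stage $i$, condition on the states already revealed; this does not change the law of $x_i'$. Let $W$ be $\operatorname{low}$ of independent variables with the current laws of the other coordinates. Use Lemma B.4 to replace the law of $Z_i$ by an $x_i'$-admissible law. Averaged over $s'^i$, the expectation of $\operatorname{low}$ does not decrease.

After $N$ stages, each realisation of $s'$ has a product law whose $i$-th factor is $x_i'$-admissible. The induction hypothesis gives

$$\mathbb E\operatorname{low}(Z)\le\sum_ih_i'+\mathbb E\,V_{t+1}(s',n)=\sum_ih_i+G_t(s,a,n)\le R.$$

This is a contradiction. ∎

**Completion of the proof.** Let $\Delta=nc^*+\Lambda(c^*)$. By Lemma B.1, it remains to show that $C\ge\Delta/\rho_n$. We may assume $\Delta>0$.

Fix $0<b<\Delta/n$ and put $l=nb/\rho_n<b$. Use the grid of A.1, with $K$ so large that $n(c_k-c_{k-1})\le\Delta-nb$ for all $k$. Let $x_i(c)=U^i_1(s^i_1,n;c)$. For $1\le k\le K$,

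$$\sum_ix_i(c_k)\ge\Delta-nc_k\ge n(b-c_{k-1})=\sum_{r\ge k}\nu c_r.\tag{7}$$

For $k=K,K-1,\dots,1$, choose numbers $\nu_{ik}\ge0$ with

$$\sum_i\nu_{ik}=\nu,\qquad \sum_{r\ge k}\nu_{ir}c_r\le x_i(c_k)\quad\text{for every }i.$$

This is possible at each stage. The slacks $x_i(c_k)-\sum_{r>k}\nu_{ir}c_r$ are nonnegative because $x_i$ is nonincreasing, and by (7) they sum to at least $\nu c_k$.

Take independent Poisson variables $X_{ik}$ with means $\nu_{ik}$. Let $Z_i$ be the smallest $c_k$ for which $X_{ik}>0$, or $0$ if there is none. Since $\Pr(Z_i=c_k)\le\nu_{ik}$ and $x_i$ is nonincreasing, $Z_i$ satisfies (i).

The sums $\sum_iX_{ik}$ are independent Poisson variables with mean $\nu$. Hence $\mathbb E\operatorname{low}(Z)=I_K(l,b)$. Lemma B.5 with $t=1$ and $h=0$ gives $C\ge I_K(l,b)$.

Letting $K\to\infty$ and using (3), we obtain $C\ge l=nb/\rho_n$. Finally, let $b\uparrow\Delta/n$. ∎

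### B.3 Proof of Proposition 3.3

**Upper bound.** For deterministic transitions, we show by backward induction that

$$V_t(s,n)\ge\min\Big\{c,\ \sum_iU^i_t(s^i,n;c)\Big\}.$$

This is clear for $t=H+1$. If the fault branch attains the value of some agent, Lemma B.2 gives $V_t(s,n)\ge c$.

Otherwise, let $a$ be an optimal centralised proposal, with total immediate loss $\ell\ge0$ and successor $s'$. Then

$$V_t(s,n)\ge\ell+V_{t+1}(s',n)\ge\min\Big\{c,\ \sum_iQ^i_t(s^i,a^i,n;c)\Big\}.$$

Each term in the last sum is at least $U^i_t(s^i,n;c)$, which completes the induction.

It follows that $\Lambda(c)\le C$ for every $c>C$. Lemma B.1 gives $D\le nc+C$. Let $c\downarrow C$.

**Lower bound.** Agents $1,\dots,n+1$ act in turn, each for $3n+1$ steps. Each of the first $n$ agents makes a protected choice between an exposure at level $1$ and a waiver. The last agent makes a protected choice between paying $1$ and a waiver. The selected option is carried out within the agent's turn.

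The centralised policy selects the waiver exactly when a malfunction has occurred before the turn begins. Its waivers cost nothing. If the first malfunction occurs during the first $n$ turns, only that turn can incur a loss. Otherwise only the final payment is incurred. So $C\le1$.

Now fix a local policy, possibly with a shared seed. Let $\delta$ be the probability of some waiver in the fault-free run. Waiting for the first waiver and attacking it gives $J\ge L\delta$.

Alternatively, the Switcher can force the loss at every exposure. This changes no agent's choice, so $J\ge(n+1)(1-\delta)$. Together these bounds give

$$J\ge\frac{n+1}{1+(n+1)/L},$$

which exceeds $n+1-\varepsilon$ for large $L$. ∎

### B.4 Proof of Theorem 4.1

Fix $p\in(0,1)$ and an integer $m$. In the first transition, each of $n$ agents receives a list $T_i\subseteq\{1,\dots,m\}$ as part of its state. Each slot belongs to each list independently with probability $p$.

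During steps $2,\dots,2n+2$, agent $i$ makes a protected choice of a slot $\tau_i\in T_i$. The next $m$ steps correspond to the slots, and agent $i$ has an exposure at level $1$ in slot $\tau_i$. An agent whose list is empty has no exposure.

**Centralised loss.** If the lists have a common slot, all agents choose the first one. Only one agent can be overridden in that step, so the loss is at most $1$. In any case it is at most $n$. Hence

$$C\le1+n(1-p^n)^m.$$

**Assisted loss.** Let the Switcher wait until the choices are final, and then force one loss in every occupied slot. This needs at most $n$ malfunctions. No malfunction is reported before the choices are final.

Condition on all shared and private policy randomness, which is independent of the lists. There are at most $2^{B(2n+2)}$ possible broadcast strings during the first $2n+2$ steps.

For each fixed string, the slot that agent $i$ would select is a function of $T_i$ alone. For $i\ne j$, this slot belongs to $T_j$ with probability at most $p$. A union bound over strings shows that agents $i$ and $j$ actually select the same slot with probability at most $2^{B(2n+2)}p$.

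The number of occupied slots is at least $n$, minus the number of empty lists, minus the number of pairs sharing a slot. Therefore

$$J(\pi)\ge n-n(1-p)^m-\binom n2\,2^{B(2n+2)}p.$$

Choose $p$ so that the last term is at most $\varepsilon/2$. Then choose $m$ so that $n(1-p^n)^m\le\varepsilon/2$, which also gives $n(1-p)^m\le\varepsilon/2$. Both claimed bounds follow. ∎
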